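# Foldable Reed–Solomon Codes with Proximity Gaps up to Capacity in Every Characteristic

Claude

*Autonomous unpublished manuscript*

## Abstract

Ben-Sasson, Carmon, Ishai, Kopparty and Saraf proved that Reed–Solomon (RS) codes of rate $\rho$ have proximity gaps up to the Johnson radius $1-\sqrt\rho$. They conjectured the same up to capacity $1-\rho$, which would halve the number of queries in the FRI protocol. On arbitrary evaluation domains the conjecture fails in small characteristic. In large characteristic it is known at distance $\eta$ from capacity with error $n^{C(\eta)}/q$, where $C(\eta)$ is exponential in $1/\eta$.

We prove the conjecture, for each fixed $\eta$ and each fixed curve degree, on explicit domains that support FRI. They consist of a sufficiently large constant number of cosets of a multiplicative or additive subgroup, placed in geometric progression. They exist in every characteristic, including over binary fields of size $O_\eta(n)$. For lines the error is $O(n/(\eta q))$, and it drops to $O_\eta(1/q)$ if a proximity loss of $\eta$ is allowed. On these domains, FRI with $t$ queries accepts a word that is $(1-\rho-\eta)$-far from the code with probability at most $O_\eta(\log n/q)+(\rho+2\eta)^t$.

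We give no explicit bound on the number of cosets, and our results do not cover a domain that is a single subgroup.

## 1 Introduction

Many proof systems test whether several words are close to a code by testing one random linear combination of them. The FRI protocol [BBHR18] does this repeatedly, halving the length of an RS code in each round. Its query complexity is governed by the largest radius at which a random combination is known to preserve distance.

Ben-Sasson et al. [BCIKS20] proved this preservation up to the Johnson radius. As a result, about $2\lambda/\log_2(1/\rho)$ queries give $\lambda$ bits of security. Their Conjecture 7.3 extends the radius to $1-\rho-\eta$, with error $\mathrm{poly}(n,1/(\eta\rho))/q$, and would remove the factor 2. Much has been learned about it since.

- **Obstructions.** The conjecture fails when $\eta$ shrinks quickly enough with $n$ [CS25, DG25, KKH26]. Large lists also rule out strong correlated agreement [BCHKS25, CS25]. Full-length codes over binary fields have superpolynomial lists at a fixed distance from capacity, and over prime fields no fixed polynomial bounds the lists for all $\rho$ and $\eta$ [AGG26a, Zhu26].
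- **Other codes.** Goyal and Guruswami [GG25] obtained proximity gaps up to capacity for subspace-design codes and for RS codes on random domains; see also [GGSW26]. A random domain cannot be folded as FRI requires.
- **All domains in large characteristic.** Building on the capacity-achieving decoder of Brakensiek, Chen, Putterman, Zhang and Zheng [BCPZZ26], Jeronimo [Jer26] obtained error $n^{C(\eta)}/q$; see also [HKS26]. This is nontrivial only when $q>n^{C(\eta)}$.
- **Explicit domains with small lists.** Alrabiah, Goyal and Guruswami [AGG26b] achieved list size $O(1/\eta)$ over extension fields of size $n^{O_\eta(1)}$. Yuan and Zhu [YZ26] achieved it over prime fields of linear size, on progressions and on unions of cosets. They suggest that their techniques may also give correlated agreement.

This leaves the following question.

> Is there a domain on which FRI runs and on which proximity gaps hold up to capacity with error $O(n/q)$? Is there one in characteristic two?

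We answer both parts positively.

### 1.1 Mobile domains and proximity gaps

Let $V=\mathrm{RS}[\mathbb F,\mathcal D,k]$ be the code of polynomials of degree at most $k$ evaluated on $\mathcal D$. Put $n=|\mathcal D|$ and $\rho=(k+1)/n$. A word is *$\delta$-close* if its relative distance from $V$ is at most $\delta$, and *$\delta$-far* otherwise.

Our domains are nearly invariant under the generators of a group that is much larger than the domain. For a set $\Gamma$ of maps, $\Gamma^N$ denotes the set of compositions of $N$ of its members.

**Definition 1.1.** A set $\mathcal D\subset\mathbb F$ of size $n\ge N$ is *$N$-mobile* if there are a set $\Gamma\ni\mathrm{id}$ of invertible affine maps $X\mapsto aX+b$ and a nonzero $U\in\mathbb F[X]$ such that:

1. the set $\Omega=\bigcup_{g\in\Gamma^N}g^{-1}(\mathcal D)$ has size at most $2n$;
2. the group generated by $\Gamma$ has order at least $Nn$;
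3. $\deg U\le n/N$, the difference $U(X+Y)-U(X)$ does not depend on $X$, and $U(aX+b)=aU(X)$ for every map in $\Gamma$.

A set is *$N$-admissible* if it is the image of an $N$-mobile set under a polynomial of some degree $a\geq1$ that is exactly $a$-to-one on that set.

Both notions are preserved under field extension.

**Example 1.2.** Let $J\ge N$.

**(a) Multiplicative.** Let $H\le\mathbb F_q^*$, let $n=J|H|$, and suppose $q>Nn$. For a generator $\gamma$ of $\mathbb F_q^*$, take
$$\mathcal D=H\cup\gamma H\cup\dots\cup\gamma^{J-1}H .$$
Here $\Gamma=\{X,\gamma X\}$ and $U=X$.

**(b) Additive.** Let $\mathbb F_{q_0}\subseteq\mathbb F_q$ with $q_0>NJ$, and let $\gamma$ generate $\mathbb F_{q_0}^*$. For an $\mathbb F_{q_0}$-subspace $H\subset\mathbb F_q$ and $c\notin H$, take
$$\mathcal D=(c+H)\cup(\gamma c+H)\cup\dots\cup(\gamma^{J-1}c+H).$$
Here $\Gamma=\{X+h,\ \gamma X+h: h\in H\}$, and $U=\prod_{h\in H}(X-h)$ is $\mathbb F_{q_0}$-linear. If $H$ is a hyperplane, then $q=(q_0/J)\,n$.

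In both cases $\Omega$ consists of at most $J+N$ cosets. The groups have orders $q-1$ and $(q_0-1)|H|$ respectively. Hence both domains are $N$-mobile.

**Theorem 1.3 (Proximity gap up to capacity).** For every $\eta\in(0,1)$ there is an $N$ such that the following holds. Let $\mathcal D\subset\mathbb F_q$ be $N$-admissible, let $0\le\delta\le1-\rho-\eta$, and put
$$\epsilon=\frac1q\Big(\frac{2n}{\eta}+\frac{40}{\eta^3}\Big).$$
In every affine subspace of $\mathbb F_q^{\mathcal D}$, either all elements are $\delta$-close to $V$, or at most an $\epsilon$ fraction are.

For large $n$ this is the bound of Conjecture 7.3 with both exponents equal to 1. The linear dependence on $n$ is necessary [BCIKS20, Remark 1.2].

### 1.2 Correlated agreement

For a tuple $\mathbf u=(u_0,\dots,u_l)$ write $\mathbf u_z=\sum_j z^ju_j$. Our main theorem describes all codewords near the curve $z\mapsto\mathbf u_z$, with bounds that do not depend on $n$.

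**Theorem 1.4 (Main Theorem).** For every $\eta\in(0,1)$ and $l\ge1$ there is an $N$ such that the following holds over every field $\mathbb F$. Let $\mathcal D$ be $N$-admissible, let $\rho+\eta\le1$, and let $\mathbf u\in(\mathbb F^{\mathcal D})^{l+1}$. Then there are sets $\mathcal L\subseteq V^{l+1}$ and $\mathcal E\subseteq\mathbb F$ satisfying:

- **Size:** $|\mathcal L|\le2/\eta$ and $|\mathcal E|\le40l^2/\eta^3$.
- **Agreement:** for $z\notin\mathcal E$, every codeword that agrees with $\mathbf u_z$ on at least $(\rho+\eta)n$ points equals $\mathbf v_z$ for some $\mathbf v\in\mathcal L$.

**Corollary 1.5.** In this setting, let $0\le\delta\le1-\rho-\eta$.

1. *(Mutual correlated agreement.)* For all but $40l^2/\eta^3+2ln/\eta$ values of $z$, the following holds. Whenever $\mathbf u_z$ agrees with a codeword on a set of at least $(1-\delta)n$ points, every $u_j$ agrees with a codeword on that same set.
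2. *(Length-independent error.)* Let $\theta>0$. If $\mathbf u_z$ is $\delta$-close for more than $40l^2/\eta^3+2l/(\eta\theta)$ values of $z$, then $\mathbf u$ agrees with some $\mathbf v\in V^{l+1}$ on at least $(1-\delta-\theta)n$ points.

**Remark 1.6 (Limits).** The constant $N$ is independent of the field, the rate and the length. It comes from a compactness argument, so our results are asymptotic and do not certify concrete parameters. Condition 2 of Definition 1.1 cannot be dropped. The domain $\mathbb F_q$, with all translations and $U=1$, meets the other two conditions, and it can have superpolynomial lists [AGG26a].

**Organization.** Section 2 outlines the proof, and Section 3 states the application to FRI. Section 4 proves the main technical result. Section 5 deduces the statements above, and Section 6 proves the FRI bound.

## 2 Proof overview

Suppose $P_1,\dots,P_m$ are close to $\mathbf u_{z_1},\dots,\mathbf u_{z_m}$. At each $x\in\mathcal D$, the vector $(P_i(x))_i$ satisfies linear constraints determined by which $P_i$ agree there. There are at most $2^m$ such constraint systems. The polynomial vectors obeying all the constraints form a module. We show that if the degrees of a reduced basis jump by $\Omega(n)$, then the basis vectors below the jump span a space defined over the constants. This reduces the Main Theorem to linear algebra in $\mathbb F^m$.

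It suffices to show that a ratio $\varphi$ of linear combinations of minors of those basis vectors has $o(n)$ zeros in $\mathcal D$. Let $R(W)$ be the span of the products of at most $W$ Hasse derivatives of $\varphi$ of total order at most $W$. We prove two incompatible estimates:

- the jump forces $\dim R(W)\le\exp(o(\sqrt W))$;
- having $\Omega(n)$ zeros in $\mathcal D$ forces $\dim R(W)\ge\exp(\Omega(\sqrt W))$ for arbitrarily large $W$.

**Relationship with the work of Yuan and Zhu.** The plan comes from [YZ26]. They introduce the module and its minors for list-decoding constraints. They obtain a differential equation on the kernel of the vector of minors by extending the interpolation of [BCPZZ26], and they control zeros by a dimension-growth argument. Lemma 4.3 and Steps 2 and 5 below adapt these ideas.

In large characteristic, one differential equation makes $\dim R(W)$ polynomial in $W$. In small characteristic it does not: in characteristic two, every square has derivative zero. Our main new ingredient overcomes this. We interpolate on tensor products of $s$ independently moved copies of the module, and deduce that for some $j$ the derivatives of order at most $j$ have transcendence degree $O(j/s)$. A Hensel-lifting estimate, in the spirit of [BCIKS20, Appendix A], then bounds $\dim R(W)$ by a partition function.

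The polynomial $U$ lets us use noncommuting affine maps, which the additive domains require. The deduction of the Main Theorem follows the subspace-design arguments of [CZ25, GG25].

## 3 Application: soundness of FRI

Take a domain from Example 1.2 with $|H|=2^r$, and suppose $\rho J$ is an integer. There are quadratic polynomials $\pi_i$ giving two-to-one maps
$$\mathcal D=\mathcal D_0\xrightarrow{\pi_0}\mathcal D_1\xrightarrow{\pi_1}\cdots\longrightarrow\mathcal D_r,\qquad|\mathcal D_r|=J .$$
In case (a), $\pi_i=X^2$. In case (b), $\pi_i=X(X+\beta_i)$, and the successive compositions are the vanishing polynomials of a maximal chain of $\mathbb F_2$-subspaces of $H$. Every $\mathcal D_i$ is $N$-admissible. Let $V_i$ be the RS code of rate $\rho$ on $\mathcal D_i$.

The protocol is the usual one. Each $f_i:\mathcal D_i\to\mathbb F_q$ can be written uniquely as $f_i(x)=u_0(\pi_i(x))+x\,u_1(\pi_i(x))$. In round $i$ the verifier sends a uniform $z_i\in\mathbb F_q$, and the prover commits to $f_{i+1}$. The last word $f_r$ is sent as an explicit codeword of $V_r$. A query picks a uniform point of $\mathcal D_0$, follows its path to $\mathcal D_r$, and checks $f_{i+1}=u_0+z_iu_1$ at each step.

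**Theorem 3.1 (FRI soundness).** Let $N$ be given by Theorem 1.4 for $\eta$ and $l=1$, and let the domain be as above. Suppose $f_0$ is $\delta$-far from $V_0$, where $0\le\delta\le1-\rho-\eta$. Then every prover passes $t$ independent queries with probability at most
$$\min\left\{\frac{40r/\eta^3+2n/\eta}{q}+(1-\delta)^t,\quad\frac{42r}{\eta^3q}+(1-\delta+\eta)^t\right\}.$$

At $\delta=1-\rho-\eta$, the query error in the first bound is at most $2^{-\lambda}$ once $t\ge\lambda/\log_2\frac1{\rho+\eta}$. Up to $\eta$, this is the count conjectured in [BBHR18]. In large characteristic the same count follows from [Jer26] when $q\ge2^\lambda n^{C(\eta)}$. Theorem 3.1 also covers binary fields, and its second bound is nontrivial when $q=O_\eta(n)$.

## 4 Rigidity of constrained polynomial vectors

In this section $\mathbb F$ is algebraically closed and $K=\mathbb F(X)$. Hasse derivatives are defined by $f(X+Y)=\sum_jf^{[j]}(X)Y^j$.

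A *pattern of width $m$ with $T$ types* assigns to each $x\in\mathcal D$ a space $A_x$ of linear forms on $\mathbb F^m$, with at most $T$ distinct spaces in all. Its module is
$$M=\{v\in\mathbb F[X]^m: A_x\text{ annihilates }v(x)\text{ for all }x\in\mathcal D\}.$$

Take the reduced Gröbner basis of $M$ for an order that compares degrees first. This is also called the Popov basis. After permuting coordinates, it is a matrix $B$ with columns $b_1,\dots,b_m$, whose leading terms lie on the diagonal and have degrees $d_1\le\dots\le d_m$. It has three standard properties.

- **(P1)** $\deg B_{ij}\le\min(d_i,d_j)$.
- **(P2)** $\sum_jd_j=\dim_{\mathbb F}(\mathbb F[X]^m/M)=\sum_x\dim A_x\le mn$.
- **(P3)** Every $v\in M$ is an $\mathbb F[X]$-combination of those $b_j$ with $d_j\le\deg v$.

**Theorem 4.1 (Rigidity).** For all $m,T$ and $\varepsilon>0$ there is an $N$ such that the following holds for every pattern of width $m$ with $T$ types on an $N$-mobile domain. If $1\le r<m$ and $d_{r+1}-d_r\ge\varepsilon n$, then the $K$-span of $b_1,\dots,b_r$ has a basis in $\mathbb F^m$.

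### 4.1 Two lemmas

The first lemma is a form of the folded Wronskian criterion [GK16].

**Lemma 4.2.** Let $\mathcal D$ be $N$-mobile. Let $f_1,\dots,f_h$ be $\mathbb F$-linearly independent polynomials of degree at most $Cn$, where $C\ge1$ and $hC<N$. Then the vectors $(f_1\circ g,\dots,f_h\circ g)$ with $g\in\Gamma^N$ span $K^h$.

*Proof.* The spans obtained from $\Gamma^0\subseteq\Gamma^1\subseteq\cdots$ increase, so two consecutive ones coincide within $h$ steps. That span is stable under substitution by each member of $\Gamma$. The entries of its reduced echelon basis are therefore invariant under the generated group.

These entries are ratios of minors, so they have degree at most $hCn<Nn$. A nonconstant invariant rational function has degree at least the order of the group. Hence the entries are constants. If the span were proper, the $f_i$ would satisfy a linear relation over $\mathbb F$. ∎

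The second lemma is a vector form of hidden-derivative interpolation. It is proved in Appendix A.

**Lemma 4.3.** For all positive integers $m,T,C$ and all $\varepsilon>0$ there are $\kappa,W$ with the following property. Let $\Omega\subset\mathbb F$ have size at most $2n$, and let $\Lambda_1,\dots,\Lambda_T\in\mathrm{GL}_m(\mathbb F)$. Then there is a nonzero $Q\in\mathbb F[X][Y_{ij}:1\le i\le m,\ 0\le j<\kappa]$, of degree at most $W$ in $Y$, such that $Q(X,(v_i^{[j]}))=0$ for every $v\in\mathbb F[X]^m$ satisfying:

- $\deg v_i\le e_i$, for some integers $0\le e_i\le Cn$;
- for each $x\in\Omega$ there are an index $t(x)$ and integers $0\le a_{x,i}\le C$ such that $(X-x)^{a_{x,i}}$ divides $(\Lambda_{t(x)}v)_i$;
- $\sum_{x,i}a_{x,i}\ge\sum_ie_i+\varepsilon n$.

### 4.2 Ratios of minors have few zeros

**Proposition 4.4.** For all $m,T$ and $\varepsilon,\mu>0$ there is an $N$ such that, under the hypotheses of Theorem 4.1, the following holds. Let $\varphi$ be a quotient of two nonzero $\mathbb F$-linear combinations of the $r\times r$ minors of $(b_1,\dots,b_r)$. Then $\varphi$ has at most $2\mu n$ zeros in $\mathcal D$.

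The proof takes five steps. For $f\in K$ put
$$\tilde f(X,\tau)=f(X+U(X)\tau)=\sum_j\partial_jf\cdot\tau^j,\qquad\partial_jf=U^jf^{[j]}.$$
The map $f\mapsto\tilde f$ is a ring homomorphism. By condition 3 of Definition 1.1,
$$\widetilde{f\circ g}\,(X,\tau)=\tilde f(g(X),\tau)\qquad(g\in\Gamma^N).\tag{4.1}$$

#### Step 1: Passing to a limit

Suppose the proposition fails. Then there is a sequence of counterexamples with $m,T,\varepsilon,\mu,r$ fixed and $N\to\infty$. In particular $n\to\infty$. We call a quantity *bounded* if it is bounded along this sequence.

Fix a nonprincipal ultrafilter on the sequence. Let $\mathbf F$ and $\mathbf K$ be the ultraproducts of the fields $\mathbb F$ and $\mathbb F(X)$. Then $\mathbf F$ is algebraically closed, Hasse derivatives act on $\mathbf K$ componentwise, and $X,U,\varphi$ define elements of $\mathbf K$. The $\mathbf F$-dimension of the span of finitely many elements equals the corresponding $\mathbb F$-dimension for almost all members of the sequence.

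Each $\varphi$ is nonzero and has a zero, so $\varphi\notin\mathbf F$. Thus $\varphi$ is transcendental over $\mathbf F$.

#### Step 2: An equation on a tensor hyperplane

Let $B'$ be the matrix of $(m-r)\times(m-r)$ minors of $B$, indexed by subsets of $\{1,\dots,m\}$. Put $d_I=\sum_{i\in I}d_i$, and call $\{r+1,\dots,m\}$ the *last* index. By (P1), $\deg B'_{II'}\le\min(d_I,d_{I'})$. The value of $d_I$ at the last index exceeds every other value by at least $\varepsilon n$.

Let $\xi$ be the row vector of suitably signed $r\times r$ minors of $(b_1,\dots,b_r)$. By Laplace expansion, $\xi$ annihilates every column of $B'$ except the last.

For each $x\in\mathcal D$, choose a basis $\Lambda_x$ of linear forms that extends a basis of $A_x$, using at most $T$ bases in all. Then $\dim A_x$ rows of $\Lambda_xB$ are divisible by $X-x$. For $x\notin\mathcal D$, put $\Lambda_x=\mathrm{id}$ and record no divisibility.

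Fix $s\ge1$. For $\mathbf g=(g_1,\dots,g_s)\in(\Gamma^N)^s$, consider the Kronecker product
$$B_{\mathbf g}=(B'\circ g_1)\otimes\dots\otimes(B'\circ g_s).$$
Taking minors and Kronecker products of the $\Lambda_{g_a(x)}$ gives, at each $x\in\Omega$, one of at most $(T+1)^s$ bases. In that basis the rows of $B_{\mathbf g}$ are divisible by powers of $X-x$ with exponents at most $sm$. Every element of $\{1,\dots,m\}$ lies in equally many index sets, and $g_a^{-1}(\mathcal D)\subseteq\Omega$. So by (P2) these exponents, summed over rows and points, total
$$\Sigma=\sum_{I_1,\dots,I_s}(d_{I_1}+\dots+d_{I_s}).$$

Now delete the last column of $B_{\mathbf g}$. Row $(I_1,\dots,I_s)$ has degree at most $d_{I_1}+\dots+d_{I_s}$. For the last row, the column bound improves this by at least $\varepsilon n$. The row degree bounds therefore sum to at most $\Sigma-\varepsilon n$.

Apply Lemma 4.3 with $\varepsilon/2$. For large $n$ we obtain a single polynomial $Q$, with $\kappa$ and $Y$-degree bounded, that works for all $\mathbf g$. It vanishes on the derivatives of every combination $v$ of the non-last columns of $B_{\mathbf g}$ whose coefficients $y_c\in\mathbb F[X]$ have degree less than $\kappa$.

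After rescaling $Y_{ij}$ by $U^{-j}$, we view $Q$ as a polynomial over $K$ in the coefficients of $\tilde v\bmod\tau^\kappa$. The map from the coefficients of $y_c$ to those of $\tilde y_c\bmod\tau^\kappa$ is triangular and invertible over $K$. Since $\mathbb F$ is infinite, the identity remains true when each $\tilde y_c$ is replaced by a truncated series with indeterminate coefficients.

By (4.1), the coefficient of each monomial in these indeterminates has the form
$$\sum_{i_1,\dots,i_s}c_{i_1\dots i_s}(X)\,f_{i_1}(g_1(X))\cdots f_{i_s}(g_s(X)).$$
Here the $c_{i_1\dots i_s}\in K$ do not depend on $\mathbf g$. The $f_i$ form an $\mathbb F$-basis for the span of the products of boundedly many polynomials $\partial_jB'_{II'}$ with $j<\kappa$. There are boundedly many $f_i$, each of degree $O(n)$.

The expression vanishes for every $\mathbf g$, so by Lemma 4.2 every $c_{i_1\dots i_s}$ is zero. We may therefore replace $g_1(X),\dots,g_s(X)$ by independent variables $X_1,\dots,X_s$. We then specialize $X$ to a point where $Q$ is defined and nonzero.

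The resulting identity has bounded size, so it passes to the ultraproduct $\mathbf L$ of the fields $\mathbb F(X_1,\dots,X_s)$. The matrix $\bigotimes_a\tilde B'(X_a,\tau)$ is invertible modulo $\tau^\kappa$. Its non-last columns therefore span the kernel of
$$\Xi=\tilde\xi(X_1,\tau)\otimes\dots\otimes\tilde\xi(X_s,\tau).$$
We have proved the following.

**Claim 4.5.** There is a nonzero polynomial over $\mathbf F$ that vanishes on the coefficients of every truncated series vector $v(\tau)$, over any extension of $\mathbf L$, satisfying $\Xi\cdot v\equiv0\pmod{\tau^\kappa}$.

#### Step 3: Bounding the transcendence degree

**Claim 4.6.** For every $s$ there is a $j\ge s$ with
$$\operatorname{trdeg}_{\mathbf F}\mathbf F(X,\varphi^{[0]},\dots,\varphi^{[j]})\le3j/s .$$

*Proof.* Number the coordinates of $\Xi$ so that $\Xi_0$ has a nonzero constant term. For $a\ge1$, write $\Xi_a/\Xi_0=\sum_iy_{ai}\tau^i$, and let $v_a=\sum_{i<\kappa}v_{ai}\tau^i$ have indeterminate coefficients. The equation $\Xi\cdot v\equiv0$ says that the coefficients of $-v_0$ are
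$$c_h=\sum_{a\ge1}\ \sum_{i\le h}y_{ai}\,v_{a,h-i}\qquad(h<\kappa).$$
By Claim 4.5, some $c_j$ is algebraic over $\mathbf F((v_{ai}),c_0,\dots,c_{j-1})$. Let $L$ be the algebraic closure of that field inside the rational function field $\mathbf L(v_{ai}:a\geq1,\ i<\kappa)$.

We show by induction on $i\le j$ that $y_{ai}\in L$ for all $a$. Let $\sigma$ be the $\mathbf L$-automorphism that adds 1 to $v_{a,j-i}$ and fixes the other indeterminates. Then
$$\sigma c_h=c_h+y_{a,h-j+i},$$
where a term with negative index is zero. For $h<j$ the added term lies in $L$ by induction, so $\sigma L\subseteq L$. Hence $y_{ai}=\sigma c_j-c_j\in L$.

The $v_{ai}$ are algebraically independent over $\mathbf L$. So the $y_{ai}$ with $i\le j$ generate a field of transcendence degree at most $j$ over $\mathbf F$.

Ratios of coordinates of $\tilde\xi(X_b,\tau)$ are ratios of coordinates of $\Xi$. This field therefore contains $(\partial_i\varphi)(X_b)$ for all $i\le j$ and $b\le s$. These $s$ families are independent over $\mathbf F$, because products of linearly independent functions in separate variables are linearly independent. Consequently
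$$1\le\operatorname{trdeg}_{\mathbf F}\mathbf F(\partial_0\varphi,\dots,\partial_j\varphi)\le j/s.$$
Adjoining $X$ and $U$ raises the transcendence degree by at most $2\le2j/s$. ∎

#### Step 4: An upper bound on growth

Let $R(W)\subset\mathbf K$ be the $\mathbf F$-span of the products $\varphi^{[i_1]}\cdots\varphi^{[i_h]}$ with $h\le W$ and $i_1+\dots+i_h\le W$.

**Claim 4.7.** $\log\dim R(W)=o(\sqrt W)$ as $W\to\infty$.

*Proof.* Suppose first that $\mathbf F$ has characteristic zero. By Claim 4.6 with $s=4$, the ordinary derivatives of $\varphi$ are algebraically dependent. Take an irreducible relation of least order $h$. Its partial derivative in the last variable takes a nonzero value $\zeta$. The ring $\mathbf F[\varphi,\dots,\varphi^{(h)},1/\zeta]$ is closed under differentiation, and differentiation raises the degree in these generators by at most a constant. So $\dim R(W)$ is polynomially bounded.

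Now suppose the characteristic is $p$. Fix $s$, take $j$ from Claim 4.6, and let $b$ be the largest power of $p$ with $b\le j+1$. Componentwise, write
$$\varphi=\sum_{a<b}X^aw_a,\qquad w_a\in\mathbb F(X^b).$$
The Taylor series of $w_a$ involves only powers of $Y^b$. So for $i_0<b$,
$$\varphi^{[bi+i_0]}=\sum_{a}\binom a{i_0}X^{a-i_0}w_a^{[bi]}.\tag{4.2}$$
For $i=0$ this system is unitriangular. Hence $\mathbf F(w_0,\dots,w_{b-1})$ has transcendence degree $\Delta\le3j/s\le3pb/s$.

Since $\mathbf F$ is perfect, this field has a separating transcendence basis $t=(t_1,\dots,t_\Delta)$ and a primitive element $\alpha$. Let $G(t,\alpha)=0$ be a polynomial relation with $\zeta=\frac{\partial G}{\partial\alpha}(t,\alpha)\ne0$. Let $D(t)$ be a common denominator for the $w_a$ as polynomials in $\alpha$, and put $\beta=1/(D\zeta)$.

The ring $A=\mathbf F[t,\alpha,\beta]$ contains every $w_a$. The two relations $G=0$ and $\beta D\zeta=1$ have a Jacobian in $(\alpha,\beta)$ that is invertible over $A$.

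Let $A_c$ be the span of the monomials of degree at most $c$ in $t,\alpha,\beta$. Let $\mathcal M_i$ be the span of the products $t_{a_1}^{[bi_1]}\cdots t_{a_h}^{[bi_h]}$ with all $i_\nu\ge1$ and $\sum i_\nu=i$.

For $i\geq1$, extract the coefficient of $Y^{bi}$ from the Taylor expansions of the two relations, and invert the Jacobian. This writes $\alpha^{[bi]}$ and $\beta^{[bi]}$ as combinations of:

- the elements $t_a^{[bi]}$;
- products of at least two derivatives of generators, whose orders are positive multiples of $b$ summing to $bi$.

The coefficients lie in $A_C$ for a constant $C$ independent of $i$. By induction on $i$, both derivatives lie in $A_{C(2i-1)}\mathcal M_i$. It follows that $w_a^{[bi]}\in A_{O(i+1)}\mathcal M_i$.

By (4.2), $\dim R(W)$ is at most a polynomial in $W$ times the number of $\Delta$-colored partitions of size at most $W/b$. For every $y>0$, that number is at most
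$$e^{yW/b}\prod_{i\ge1}(1-e^{-yi})^{-\Delta}\le\exp\Big(\frac{yW}b+\frac{\pi^2\Delta}{6y}\Big).$$
Optimizing $y$ gives at most $\exp(3\sqrt{\Delta W/b})$. Thus
$$\limsup_{W\to\infty}\frac{\log\dim R(W)}{\sqrt W}\le3\sqrt{3p/s},$$
and $s$ was arbitrary. ∎

#### Step 5: A lower bound on growth

Fix an integer $a\geq1$ and put $\sigma=\lceil2a(m+1)/\mu\rceil$. We work in a member of the sequence with $N$ sufficiently large in terms of $a$ and $\sigma$.

Write $\varphi=f/f_0$ in lowest terms. Both polynomials have degree at most $mn$. Let $Z$ be the set of zeros of $\varphi$ in $\mathcal D$ at which $U\ne0$. Since $\deg U\le n/N$, we have $|Z|\ge\mu n$.

**Claim 4.8.** For $0\le i\le a$ there is an $\mathbb F$-subspace $H_i\subset K$ such that:

1. its elements have the form $e/f_0^{\,i}$, where $e$ is a polynomial of degree at most $i(m+1)n$;
2. it lies in the span of the products $U^c\varphi^{[j_1]}\cdots\varphi^{[j_h]}$ with $h\le i$, $c\le i\sigma$ and $\sum j_\nu\le i\sigma$;
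3. $\dim H_i\ge(1+\mu/4)^i$.

*Proof.* Start with $H_0=\mathbb F$. Given $H_i$ with $i<a$, let $q_c=e_c/f_0^{\,i}$, for $1\le c\le h$, be a basis. By property 2, $h$ is bounded in terms of $a$ and $\sigma$.

Let $S_0\subset K[\tau]/(\tau^\sigma)$ be the $\mathbb F[\tau]$-module generated by the $\tilde q_c$, and put $S=S_0+\varphi S_0$. Define $H_{i+1}$ to be the span of the lowest nonzero $\tau$-coefficients of the elements of $S$. Filtering $S$ by the order in $\tau$ gives
$$\dim_{\mathbb F}S\le\sigma\dim H_{i+1}.\tag{4.3}$$

Property 2 follows from the product rule, because $U^{[j]}$ is constant for $j\ge1$.

For property 1, multiply an element of $S$ by $(\tilde f_0/f_0)^i=1+O(\tau)$. This preserves its lowest coefficient and replaces each $\tilde q_c$ by $\tilde e_c/f_0^{\,i}$. All coefficients then have denominator $f_0^{\,i+1}$. Their numerators have degree at most $i(m+1)n+\sigma\deg U+mn$, which is at most $(i+1)(m+1)n$.

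It remains to prove property 3. The constant terms of the $\tilde q_c$ are independent, so $\dim\varphi S_0=\sigma h$. Coefficientwise evaluation at the points of $Z$ is defined on $S$ and kills $\varphi S_0$. We show that its rank on $S_0$ is at least $\sigma h\mu/4$.

By Lemma 4.2 there are $g_1,\dots,g_h\in\Gamma^N$ with $\det(e_c\circ g_b)_{b,c}\ne0$. Let $\nu_x$ be the order of this determinant at $x$, and let $I(x)=\{b:g_b(x)\in Z\}$. Then
$$\sum_x|I(x)|\ge h\mu n,\qquad\sum_x\nu_x\le ha(m+1)n\le\sigma h\mu n/2 .$$
The points with $I(x)\ne\emptyset$ lie in $\Omega$. So one of them satisfies $\sigma|I(x)|-\nu_x\ge\sigma h\mu/4$. At that point $U(x)\ne0$, since $U(g_b(x))\ne0$ for $b\in I(x)$.

Substitute $X=x+U(x)\tau$. By (4.1), the matrix $(\tilde e_c(g_b(x),\tau))_{b,c}$ has determinant of order $\nu_x$ in $\tau$. Its image in $(\mathbb F[\tau]/(\tau^\sigma))^h$ therefore has codimension at most $\nu_x$. The projection of the image to the rows in $I(x)$ has dimension at least $\sigma|I(x)|-\nu_x$.

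Dividing these rows by the units $\tilde f_0(g_b(x),\tau)^i$ turns them into evaluations of the $\tilde q_c$ at points of $Z$. This proves the rank bound. Hence $\dim S\ge\sigma h(1+\mu/4)$, and (4.3) gives property 3. ∎

Passing to the ultraproduct, we obtain for every $a$
$$(1+\mu/4)^a\le(W+1)\dim R(W),\qquad W=a\sigma=O(a^2).$$
This contradicts Claim 4.7 and proves Proposition 4.4. ∎

### 4.3 Proof of Theorem 4.1

Apply Proposition 4.4 with $\mu=\varepsilon/(4mT)$. Let $\mathcal V$ be the $K$-span of $b_1,\dots,b_r$. Let the columns of the $m\times r$ matrix $P$ be a basis of $\mathcal V\cap\mathbb F[X]^m$. This module is saturated, so $P(x)$ has rank $r$ at every $x$. We identify $A_x$ with a matrix whose rows span it.

Write $(b_1,\dots,b_r)=PG$ with $G$ a polynomial matrix. Since $A_xP(x)G(x)=0$, the determinant of $G$ vanishes at $x$ to order at least $\operatorname{rank}A_xP(x)$. It also divides the minors of $(b_1,\dots,b_r)$. Hence
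$$\sum_{x\in\mathcal D}\operatorname{rank}A_xP(x)\le d_1+\dots+d_r .\tag{4.4}$$

Fix a type $A$, and let $r_A$ be the rank of $AP$ over $K$. Choose $r_A$ rows of $A$ and $r-r_A$ coordinate forms that together form a matrix $C$ with $\det(CP)\ne0$. This determinant is a linear combination of the minors of $P$. It vanishes wherever $\operatorname{rank}AP(x)<r_A$.

Since $\mathbb F$ is infinite, some other linear combination of the minors of $P$ has no zero in $\mathcal D$. The minors of $P$ are proportional to those of $(b_1,\dots,b_r)$, so Proposition 4.4 applies to the quotient. Thus $\operatorname{rank}AP(x)<r_A$ at no more than $2\mu n$ points of $\mathcal D$.

Let $E\subseteq\mathbb F^m$ be the column space of $P(0)$. Each type satisfies $\dim(A|_E)\le r_A$. By (4.4),
$$\sum_x\dim(A_x|_E)\le d_1+\dots+d_r+2\mu mTn<d_1+\dots+d_r+\varepsilon n .$$

The left side equals $d_1'+\dots+d_r'$, where $d'_1\le\dots\le d'_r$ are the degrees of a Popov basis of $M\cap E[X]$. By (P3), $d_j'\ge d_j$ for all $j$. Therefore $d_r'<d_r+\varepsilon n\le d_{r+1}$. By (P3) again, this basis lies in $\mathcal V$. So $\mathcal V$ is the $K$-span of $E$. ∎

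## 5 Correlated agreement over curves

### 5.1 From rigidity to a subspace design

**Proposition 5.1.** For all $m,T$ and $\varepsilon>0$ there is an $N$ such that the following holds. Let $\mathbb F$ be algebraically closed, let $\mathcal D$ be $N$-admissible, and let $v$ be a vector of degree at most $k$ in the module of a pattern of width $m$ with $T$ types. Then there is a subspace $E\subseteq\mathbb F^m$ with $v\in E[X]$ such that every subspace $S\subseteq E^*$ satisfies
$$\sum_{x\in\mathcal D}\dim(S\cap A_x|_E)\le(k+\varepsilon n)\dim S .$$

*Proof.* Pulling back along an $a$-to-one polynomial of degree $a$ multiplies both sides by $a$. So we may assume that $\mathcal D$ is mobile. We may also assume $v\ne0$, so that $d_1\le k$.

Put $d_{m+1}=\infty$. Let $r\geq1$ be the least index with $d_{r+1}>k$ and $d_{r+1}-d_r\ge\varepsilon n/m$. Then $d_r\le k+\varepsilon n$. By Theorem 4.1, or trivially if $r=m$, the vectors $b_1,\dots,b_r$ have the same $K$-span as some $E\subseteq\mathbb F^m$. By (P3), $v\in E[X]$.

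Apply a basis of $S$ to $b_1,\dots,b_r$. The resulting matrix has full row rank, so it has a nonzero maximal minor, of degree at most $d_r\dim S$. This minor vanishes at $x$ to order at least $\dim(S\cap A_x|_E)$. ∎

Put $\rho'=\rho+\eta/4$, and write $\mathbb E_x$ for the average over $\mathcal D$. Take distinct $z_1,\dots,z_m$ and polynomials $P_1,\dots,P_m$ of degree at most $k$. For $x\in\mathcal D$ and $Y\subseteq[m]$, define
$$I(x)=\{i:P_i(x)=\mathbf u_{z_i}(x)\},\qquad A(Y)=\Big\{c\in\overline{\mathbb F}^{\,Y}:\sum_ic_iz_i^j=0\text{ for }0\le j\le l\Big\}.$$

The vector $(P_i)_i$ obeys the pattern $A_x=A(I(x))$, which has at most $2^m$ types. Apply Proposition 5.1 over $\overline{\mathbb F}$ with $\varepsilon=\eta/4$, and set $\operatorname{rk}Y=\dim(A(Y)|_E)$. Taking $S=A(Y)|_E$ gives
$$\mathbb E_x\operatorname{rk}(Y\cap I(x))\le\rho'\operatorname{rk}Y\qquad\text{for all }Y\subseteq[m].\tag{5.1}$$
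We use this for two values of $m$, both depending only on $\eta$ and $l$. This determines $N$.

### 5.2 Bounding the list

The following argument is that of Chen and Zhang [CZ25].

**Lemma 5.2.** Over $\overline{\mathbb F}$, at most $2/\eta$ polynomials of degree at most $k$ agree with a given word on at least $(\rho+3\eta/4)n$ points.

*Proof.* Suppose there are $m=\lfloor2/\eta\rfloor+1$ of them, and use (5.1) for the constant curve, with $l=0$. The coordinate forms restricted to $E$ are $m$ distinct points of $E^*$, because the $P_i$ are distinct. For nonempty $Y$, the number $\operatorname{rk}Y$ is the dimension of the affine span of the corresponding points.

We show by induction on $|Y|\ge1$ that
$$\mathbb E_x(|Y\cap I(x)|-1)_+\le\rho'(|Y|-1).$$
This is clear for $|Y|=1$. Otherwise put $R=\operatorname{rk}Y\ge1$, and choose affinely independent $y_0,\dots,y_R\in Y$. Let $Y_j$ consist of the points of $Y$ that lie in the affine span of $y_0,\dots,y_j$ but not in that of $y_0,\dots,y_{j-1}$. Points chosen from distinct parts are affinely independent, so
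$$(|Y\cap I(x)|-1)_+\le\operatorname{rk}(Y\cap I(x))+\sum_{j=0}^R(|Y_j\cap I(x)|-1)_+ .$$
By (5.1) and induction, the average is at most $\rho'R+\rho'\sum_j(|Y_j|-1)=\rho'(|Y|-1)$.

For $Y=[m]$ this gives $(\rho+3\eta/4)m-1\le\rho'(m-1)$. Hence $m\le2/\eta$, a contradiction. ∎

### 5.3 Proof of Theorem 1.4

Let $\mathcal L$ be the set of $\mathbf v\in V^{l+1}$ that agree with $\mathbf u$ on at least $(\rho+3\eta/4)n$ points. For any finitely many of them, some $z\in\overline{\mathbb F}$ makes the $\mathbf v_z$ distinct. So $|\mathcal L|\le2/\eta$ by Lemma 5.2.

Let $\mathcal E$ be the set of $z$ for which the agreement property fails. Suppose it contains $m=\lfloor40l^2/\eta^3\rfloor+1$ elements $z_i$. For each, choose a codeword $P_i$ that agrees with $\mathbf u_{z_i}$ on at least $(\rho+\eta)n$ points and differs from $\mathbf v_{z_i}$ for all $\mathbf v\in\mathcal L$. Then
$$\mathbb E_x|Y\cap I(x)|\ge(\rho+\eta)|Y|\qquad\text{for all }Y\subseteq[m].\tag{5.2}$$

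**The total rank is small.** Put $R=\operatorname{rk}[m]$, and fix a set $Y_0$ of $l+1$ indices. The space $A([m])$ has a basis with one vector supported on $Y_0\cup\{i\}$ for each $i\notin Y_0$. Choose $R$ of these whose restrictions to $E$ are independent. Let $Y$ consist of $Y_0$ and the corresponding $R$ indices.

Restriction to $E$ is injective on $A(Y)$. Hence $\operatorname{rk}Y'\ge|Y'|-l-1$ for all $Y'\subseteq Y$. Now (5.1) and (5.2) give $(\rho+\eta)R-(l+1)\le\rho'R$, so $R\le4(l+1)/(3\eta)$.

**A large subset has rank zero.** Following [GG25], choose a new set $Y$ that maximizes $\lambda=|Y|/(\operatorname{rk}Y+\eta/2)$. Every $Y'$ then satisfies $|Y'|\le\lambda(\operatorname{rk}Y'+\eta/2)$. Apply this to $Y\cap I(x)$, average over $x$, and divide by $\lambda$:
$$(\rho+\eta)(\operatorname{rk}Y+\eta/2)\le\rho'\operatorname{rk}Y+\eta/2 .$$
Thus $(3\eta/4)\operatorname{rk}Y\le\eta/2$, which forces $\operatorname{rk}Y=0$. Comparing $Y$ with $[m]$,
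$$|Y|\ge\frac{m\eta/2}{R+\eta/2}\ge\frac{m\eta^2}{4(l+1)}\ge\frac{4l}\eta .$$

**That subset lies on a listed curve.** The space $A(Y)$ annihilates $E$, so it annihilates $(P_i)_i$. By Lagrange interpolation there is a $\mathbf v\in V^{l+1}$ with $P_i=\mathbf v_{z_i}$ for all $i\in Y$.

If $\mathbf u(x)\ne\mathbf v(x)$, then $|Y\cap I(x)|\le l$. By (5.2), $\mathbf u$ and $\mathbf v$ therefore agree on a fraction at least $\rho+\eta-l/|Y|\ge\rho+3\eta/4$ of $\mathcal D$. So $\mathbf v\in\mathcal L$, contrary to the choice of the $P_i$. ∎

### 5.4 Proofs of Corollary 1.5 and Theorem 1.3

Call $x$ *accidental for $z$* if some $\mathbf v\in\mathcal L$ satisfies $\mathbf v(x)\ne\mathbf u(x)$ and $\mathbf v_z(x)=\mathbf u_z(x)$. A nonzero polynomial of degree at most $l$ has at most $l$ roots. So each $x$ is accidental for at most $2l/\eta$ values of $z$.

*Proof of Corollary 1.5.* For part 1, discard $\mathcal E$ and every $z$ that has an accidental point. For any remaining $z$, a codeword agreeing with $\mathbf u_z$ on a set of at least $(1-\delta)n$ points equals some $\mathbf v_z$ with $\mathbf v\in\mathcal L$. Then $\mathbf v=\mathbf u$ on that set.

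For part 2, some $\mathbf v\in\mathcal L$ has $\mathbf v_z$ within distance $\delta$ of $\mathbf u_z$ for more than $l/\theta$ values of $z$. A point where $\mathbf u\ne\mathbf v$ is an agreement point for at most $l$ of them. Averaging over these $z$ gives the claim. ∎

*Proof of Theorem 1.3.* We use the reduction of [BCIKS20, Section 6.3]. Suppose more than an $\epsilon$ fraction of an affine space $\mathcal U$ is $\delta$-close. Let $u'\neq0$ lie in its direction space. Some line of $\mathcal U$ parallel to $u'$ has more than $\epsilon q$ close points, so $u'$ is close by Corollary 1.5(1).

The linear span of $\mathcal U$ is the union of the direction space and the nonzero multiples of $\mathcal U$. So more than an $\epsilon$ fraction of the span is close. The span is its own direction space, and the same argument shows that all its elements are close. ∎

## 6 Proof of FRI soundness

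*Proof of Theorem 3.1.* In round $i$, the pair $\mathbf u=(u_0,u_1)$ on $\mathcal D_{i+1}$ is fixed before $z_i$ is drawn. Theorem 1.4 supplies $\mathcal L_i$ and $\mathcal E_i$. Except with probability $40r/(\eta^3q)$, we have $z_i\notin\mathcal E_i$ for every $i$.

Let $\mathcal X_i\subseteq\mathcal D_{i+1}$ be the set of points accidental for $z_i$. Each point belongs to it with probability at most $2/(\eta q)$. Let $S_0\subseteq\mathcal D_0$ be the set of starting points whose path passes all checks and avoids every $\mathcal X_i$.

We claim that $|S_0|<(1-\delta)n$ whenever $z_i\notin\mathcal E_i$ for all $i$. Suppose not. Then the image $S_i$ of $S_0$ in $\mathcal D_i$ has density at least $1-\delta$. We show by downward induction that $f_i$ agrees with a codeword of $V_i$ on $S_i$. This holds for $i=r$.

If it holds for $i+1$, the checks show that $\mathbf u_{z_i}$ agrees with a codeword on $S_{i+1}$. That codeword is $\mathbf v_{z_i}$ for some $\mathbf v\in\mathcal L_i$. Since $S_{i+1}$ avoids $\mathcal X_i$, we have $\mathbf u=\mathbf v$ on $S_{i+1}$. So $f_i$ agrees on $S_i$ with $v_0\circ\pi_i+X\cdot(v_1\circ\pi_i)\in V_i$. For $i=0$ this contradicts the assumption that $f_0$ is $\delta$-far, which proves the claim.

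Since $\sum_i|\mathcal D_{i+1}|\le n$, all the $\mathcal X_i$ are empty except with probability $2n/(\eta q)$. This gives the first bound.

The expected fraction of paths that meet some $\mathcal X_i$ is at most $2r/(\eta q)$. By Markov's inequality, this fraction exceeds $\eta$ with probability at most $2r/(\eta^2q)$. This gives the second bound. ∎

**Two open questions.** Can $N$ be taken polynomial in $l/\eta$? Does Theorem 1.4 hold, with larger constants, when $\mathcal D$ is a single multiplicative subgroup and the characteristic is a sufficiently large multiple of $n$?

## Appendix A: Proof of Lemma 4.3

The weighted monomial space is adapted from [BCPZZ26]. The argument works in every characteristic.

**The monomials.** Put $\beta=\varepsilon/(3mC+4)$; we may assume $\varepsilon\le1$. Let $\theta>0$ be a small constant, fixed below. Give $Y_{ij}$ weight $j+1$, and let $\mathcal P(W)$ be the span of the monomials of weight at most $W$. This space is invariant under $\mathrm{GL}_m(\mathbb F)$ acting on the index $i$. Put
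$$\bar c=\frac{W H_\kappa}{m\kappa+1},\qquad H_\kappa=1+\frac12+\dots+\frac1\kappa .$$
Let $c_i$ be the degree of a monomial in $Y_{i0},\dots,Y_{i,\kappa-1}$. Call the monomial *balanced* if $|c_i-\bar c|\le\beta\bar c$ for all $i$.

Fix $\kappa$ and let $W\to\infty$. The weighted exponents of a uniformly random monomial, divided by $W$, converge to a uniform point of the simplex $\{y\ge0:\sum y_{ij}\le1\}$ of dimension $m\kappa$. Its coordinates have mean $1/(m\kappa+1)$, variance at most the square of the mean, and negative covariances.

In the limit, $c_i/\bar c$ therefore has mean 1 and variance at most $2/H_\kappa^2$. By Chebyshev's inequality, the limiting fraction of unbalanced monomials is at most $2m/(\beta H_\kappa)^2$. Moreover,
$$\frac{\dim\mathcal P(W-\beta\bar c)}{\dim\mathcal P(W)}\longrightarrow\Big(1-\frac{\beta H_\kappa}{m\kappa+1}\Big)^{m\kappa}\le e^{-\beta H_\kappa/2}.$$
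Choose $\kappa$ and then $W$ so that $\bar c\ge1$ and both fractions are at most $\theta$.

**The unknowns.** Let $\mathcal P'\subseteq\mathcal P(W)$ consist of the polynomials that involve only balanced monomials, both in the standard coordinates and in the coordinates given by each $\Lambda_t$. We seek $Q$ in $\mathbb F[X]\otimes\mathcal P'$ with $X$-degree at most $\beta\bar cn$. The number of unknowns is at least
$$\beta\bar cn\,(1-(T+1)\theta)\dim\mathcal P(W).$$

**The constraints.** Take $x\in\Omega$, $t\le T$ and $a\in\{0,\dots,C\}^m$. In the coordinates of $\Lambda_t$, substitute
$$X=x+Z,\qquad Y_{ij}=\sum_{h\le\min(a_i,j)}\binom{a_i}hZ^{a_i-h}\,Y'_{i,j-h}.$$
This is the product rule for the derivatives of a multiple of $Z^{a_i}$. We require that no term of the result has $Z$-exponent below
$$\nu(a)=(1-\beta)\bar c\sum_ia_i-\beta\bar c .$$

A balanced monomial produces terms in which the $Z$-exponent is $\sum_ia_ic_i-h$ and the weight has dropped by $h$. The coefficients in $X$ can only raise the $Z$-exponent. So a term with exponent below $\nu(a)$ has weight at most $W-\beta\bar c$. The total number of linear constraints is therefore at most
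$$2n\cdot T(C+1)^m\cdot2mC\bar c\cdot\theta\dim\mathcal P(W).$$
For $\theta$ small enough in terms of $m,T,C,\varepsilon$, this is less than the number of unknowns. Hence a nonzero $Q$ exists.

**Vanishing.** Let $v$ satisfy the hypotheses. The polynomial $Q(X,(v_i^{[j]}))$ has degree at most $\beta\bar cn+(1+\beta)\bar c\sum_ie_i$. Counted with multiplicity, it has at least $(1-\beta)\bar c\sum_{x,i}a_{x,i}-2\beta\bar cn$ zeros.

Since $\sum a_{x,i}\le2mCn$ and $\sum e_i\le mCn$, the number of zeros exceeds the degree by at least $\bar cn\,(\varepsilon-\beta(3mC+3))>0$. So the polynomial is zero. ∎

## References

[AGG26a] O. Alrabiah, R. Goyal, V. Guruswami. Combinatorial limitations of list-decoding Reed–Solomon codes. arXiv:2611.07607.

[AGG26b] O. Alrabiah, R. Goyal, V. Guruswami. Companion paper to [AGG26a] on explicit capacity-achieving Reed–Solomon codes, 2026; as described in [YZ26].

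[BBHR18] E. Ben-Sasson, I. Bentov, Y. Horesh, M. Riabzev. Fast Reed–Solomon interactive oracle proofs of proximity. ICALP 2018.

[BCHKS25] E. Ben-Sasson, D. Carmon, U. Haböck, S. Kopparty, S. Saraf. On proximity gaps for Reed–Solomon codes. ECCC TR25-169.

[BCIKS20] E. Ben-Sasson, D. Carmon, Y. Ishai, S. Kopparty, S. Saraf. Proximity gaps for Reed–Solomon codes. FOCS 2020; ePrint 2020/654. Numbering follows the early version.

[BCPZZ26] J. Brakensiek, Y. Chen, A. Putterman, Z. Zhang, K. Z. Zheng. Algorithmic list decoding of Reed–Solomon codes up to capacity. arXiv:2609.08005.

[CS25] E. Crites, A. Stewart. On Reed–Solomon proximity gaps conjectures. ePrint, 2025.

[CZ25] Y. Chen, Z. Zhang. Explicit folded Reed–Solomon and multiplicity codes achieve relaxed generalized Singleton bounds. STOC 2025.

[DG25] B. Diamond, A. Gruen. On the distribution of the distances of random words. ePrint, 2025.

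[GG25] R. Goyal, V. Guruswami. Optimal proximity gaps for subspace-design codes and (random) Reed–Solomon codes. 2025.

[GGSW26] R. Goyal, V. Guruswami, Y. Sun, M. Wootters. Locality of curve-decoding and improved proximity gaps. arXiv:2607.08516.

[GK16] V. Guruswami, S. Kopparty. Explicit subspace designs. Combinatorica, 2016.

[HKS26] P. Harsha, M. Kumar, R. Saptharishi. Reed–Solomon codes at capacity: algorithmic list-decoding and proximity gaps. arXiv:2610.08610.

[Jer26] F. G. Jeronimo. Algorithmic list decoding at capacity and optimal proximity gaps for Reed–Solomon codes. arXiv:2609.05870.

[KKH26] D. Krachun, S. Kazanin, U. Haböck. Failure of proximity gaps close to capacity. 2026.

[YZ26] C. Yuan, R. Zhu. Explicit Reed–Solomon codes over prime fields of linear size for list decoding up to capacity. arXiv:2612.20746.

[Zhu26] M. Zhu. Superpolynomial lists for Reed–Solomon codes over binary extension fields. arXiv:2610.15815.
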